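# Classification of the Stationary Distributions of Generalized Autoregressive Moving Average Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Observation-driven models for integer-valued time series are typically not φ-irreducible, so drift conditions give the existence of a stationary distribution but not its uniqueness. The available uniqueness theorems require the moving-average recursion to be invertible. We determine what happens without that assumption, for Generalized Autoregressive Moving Average (GARMA) models of any order that satisfy a drift condition and have no moving-average root on the unit circle.

The answer is arithmetic. For the identity link, outside a boundary case of Salem type, the stationary distributions are in explicit bijection with the invariant measures of a toral endomorphism. With rational moving-average coefficients, uniqueness holds exactly when no nonzero characteristic root is an algebraic integer. In first-order models it fails at every Pisot number. For Poisson models with the log link or the modified identity link there are no exceptional parameters. Whenever our theorems give uniqueness, time averages converge from every initial state, and the stationary distribution is the small-noise limit of those of the perturbed model.

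**Keywords:** stationary; time series; invertibility; irreducibility; entropy; Pisot number.

## 1 Introduction

A stationary time series model is most useful when its stationary distribution is unique. The parameters then determine the law of the series, and sample averages can be expected to forget how the series was started. For continuous observations, uniqueness usually follows from φ-irreducibility. Observation-driven models for integer data typically lack this property, since only countably many states can be reached from a given initial state. We ask whether this is only a technical obstacle, or whether discreteness can change the long-run behavior of a model.

We study the GARMA models of Benjamin et al. (2003). Woodard et al. (2011) gave drift conditions for first-order models, showed that a version perturbed by continuous noise is ergodic, and obtained uniqueness for the unperturbed model by coupling. Douc et al. (2013) extended their argument and covered the log-linear model of Fokianos and Tjøstheim (2011). Other general results are due to Neumann (2011), Doukhan and Neumann (2019) and Doukhan et al. (2023).

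These uniqueness arguments need invertibility: two solutions driven by the same observations must approach each other, at least on average. Existence needs no such assumption, and the same gap appears in recent work on softplus models (Lu and Zhu, 2026). Theorem 15 of Woodard et al. (2011) does assert uniqueness without invertibility when the mean ranges over the real line. Its proof, however, uses $|\theta|<1$, and we give a counterexample to the unrestricted statement.

We show that non-uniqueness has a single source. The state may contain a hidden coordinate, valued in a torus, that the integer observations cannot disturb. For the identity link we identify this coordinate and prove that its law determines the stationary distribution. For the usual links for counts no such coordinate exists, and uniqueness holds. We do not settle the case of roots on the unit circle or, for the identity link, a boundary case that includes the Salem numbers.

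The proof draws on ideas from outside time series. Martingale convergence, applied to nearby states that later separate, yields extra invariance of a stationary distribution, as in the exponential drift argument of Benoist and Quint (2011). To find such states we compare entropy with the size of a sum of independent copies. This is the central device in the recent proofs of the exact overlaps conjecture (Kittle and Kogler, 2026; OpenAI, 2026). Those papers treat independent digits from a finite alphabet. Here the observations are unbounded, depend on the state, and drive a recursion with several expansion rates. The role of Pisot numbers recalls Erdős (1939), and our treatment of zero entropy is modeled on the boundary theory of random walks (Kaimanovich and Vershik, 1983; Brofferio, 2006).

In Section 2 we define the model and verify our conditions for standard examples. Section 3 illustrates how uniqueness can fail. In Section 4 we state and prove the classification, and in Section 5 we treat time averages and the perturbed model. Supporting proofs are in the Appendix.

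## 2 Integer-Valued GARMA Models

Let the observations take values in $\mathcal Y=\mathbb N=\{0,1,\dots\}$ or $\mathcal Y=\mathbb Z$. Write $X_n=g(\mu_n)$ for the conditional mean on the scale of the link $g$. Write $h(y)=g(y^*)$ for the transformed observation, where $y^*=\max\{y,c\}$ with $c>0$ for counts, and $y^*=y$ otherwise. The model of order $d$ is

$$
Y_n\mid\text{past}\sim\psi(\cdot\,;X_n),\qquad 
X_n=\kappa+\sum_{j=1}^d\rho_jh(Y_{n-j})+\sum_{j=1}^d\theta_j[h(Y_{n-j})-X_{n-j}]. \tag{1}
$$

Coefficients may vanish, so this includes all orders $(p,q)$. The log-linear model has the same form with $h(y)=\log(1+y)$.

In the usual state-space form, $X_n$ is the first coordinate of a Markov chain on $\mathbb R^d$,

$$
Z_{n+1}=AZ_n+b\,h(Y_n)+\kappa e_1. \tag{2}
$$

Here $b_j=\rho_j+\theta_j$ and $(Az)_j=-\theta_jz_1+z_{j+1}$, with $z_{d+1}=0$. Let $P$ be the transition kernel. The characteristic polynomial of $A$ is

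$$
\Theta(t)=t^d+\theta_1t^{d-1}+\dots+\theta_d .
$$

The model is invertible when all roots of $\Theta$ lie inside the unit circle. Below, $C$ and $c$ denote positive constants that may change from line to line.

**Regularity Conditions:**

**(a)** $\psi(y;x)>0$ for all $y\in\mathcal Y$ and $x\in\mathbb R$. The function $h$ is nondecreasing, has bounded increments, and satisfies $|h(y)|\to\infty$ as $|y|\to\infty$.

**(b)** There is a function $V\ge1$, with $\log V$ Lipschitz and $|z|\le CV(z)$, such that $E_z[(1+|Y_0|)^2V(Z_1)]/V(z)$ is bounded and tends to zero as $|z|\to\infty$.

**(c)** $\|\psi(\cdot\,;z_1+t)-\psi(\cdot\,;z_1)\|_{TV}\le CV(z)|t|$ for all $z$ and $t$.

**(d)** $\Theta$ has no root on the unit circle.

Condition (c) makes $P$ weak Feller, and (b) gives

$$
P^nV\le2^{-n}V+C,\qquad E_zY_0^2\le CV(z). \tag{3}
$$

So the Cesàro averages of $P^n(z,\cdot)$ are tight and their limit points are stationary. Moreover $V$ is integrable under every stationary distribution (Douc et al., 2013, Lemma 9).

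As in Chan and Tong (1985), condition (b) can be checked on a deterministic skeleton. Put $S(z)=Az+b\max\{z_1,0\}$ if $\mathcal Y=\mathbb N$, and $S(z)=Az+bz_1$ if $\mathcal Y=\mathbb Z$.

**Proposition 1.** *Suppose that $S^n(z)\to0$ for every $z$. Then (a)–(c) hold in each of the following cases.*

1. *The observations are Poisson with the log link, and $h(y)=\log y^*$ or $h(y)=\log(1+y)$.*
2. *The observations are Poisson with the modified identity link $g(\mu)=\log(e^{a\mu}-1)/a$, where $a>0$.*
3. *$\mathcal Y=\mathbb Z$ and $h(y)=y$; the law $\psi(\cdot\,;x)$ is positive and is Lipschitz in $x$ for total variation; and $\sup_x\sum_ye^{s|y-x|}\psi(y;x)<\infty$ for some $s>0$.*

The proof is in Appendix A.1. In the third case the hypothesis on $S$ is the classical root condition on the autoregressive polynomial, and it does not involve the $\theta_j$. In the first two cases with $d=1$ it reads $\rho<1$, $\theta>-1$, $\rho\theta>-1$, which allows arbitrarily large $\theta$.

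## 3 A Rounded Gaussian Model

Let $\varepsilon_n$ be standard normal and $\upsilon_n$ uniform on $(0,1)$, all independent, and consider

$$
Y_n=\lfloor X_n+\varepsilon_n+\upsilon_n\rfloor,\qquad X_{n+1}=\theta(Y_n-X_n). \tag{4}
$$

The conditional law of $Y_n$ has mean $X_n$, full support and bounded central moments, and is Lipschitz in $X_n$ for total variation. For every $\theta$ the model therefore satisfies Proposition 1, as well as the stated hypotheses of Theorem 15 of Woodard et al. (2011).

Take $\theta=2$. Then $X_{n+1}\equiv-2X_n\pmod 1$, whatever is observed. The disjoint closed sets $\mathbb Z$ and $\frac13+\mathbb Z$ are both invariant, so each carries a stationary distribution. The perturbed model, in contrast, is ergodic for every positive noise level (Woodard et al., 2011, Theorem 5).

We will see that the law of $X_0 \bmod 1$ determines the stationary distribution in this example. Uniqueness also fails for $\theta=(1+\sqrt5)/2$, where the hidden coordinate is two-dimensional. It holds for $\theta=3/2$, for $\theta=\sqrt2$, and for every transcendental $\theta$.

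## 4 Stationary Distributions of GARMA Models

For a monic real polynomial $R$, let $R^+$ be the monic factor formed from its roots outside the unit circle. Call a monic $R\in\mathbb Z[t]$ *resonant* if $R^+$ divides $\Theta$ and every irreducible factor of $R$ has a root outside the unit circle. There are finitely many resonant polynomials, including the constant $1$. Their least common multiple $Q$ is also resonant.

Let $D=\deg Q$. Identify $\mathbb Z^D\subset\mathbb R^D$ with $\mathbb Z[t]/(Q)\subset\mathbb R[t]/(Q)$. Let $M$ be multiplication by $t$ and let $e$ be the class of $1$. If $Q$ has no root on the unit circle, write $e=e^++e^-$ along the expanding and contracting subspaces of $M$. For a two-sided stationary solution of (1) with $h(y)=y$, put

$$
\zeta_n=\sum_{k\ge1}Y_{n-k}M^{k-1}e^--\sum_{k\ge0}Y_{n+k}M^{-k-1}e^+,\qquad \chi_n=\zeta_n \bmod \mathbb Z^D. \tag{5}
$$

Codings of this kind are familiar in algebraic dynamics (Schmidt, 2000). Since $\zeta_{n+1}=M\zeta_n+Y_ne$, we have $\chi_{n+1}=M\chi_n$.

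**Theorem 2.** *Assume (a)–(d), with $\mathcal Y=\mathbb Z$ and $h(y)=y$, and suppose that $Q$ has no root on the unit circle. Then the map from a stationary distribution to the law of $\chi_0$ is an affine bijection onto the set of $M$-invariant probability measures on $\mathbb R^D/\mathbb Z^D$.*

Thus the stationary distribution is unique when $Q=1$. Otherwise $M$ has infinitely many periodic orbits, and these give infinitely many ergodic laws for the observed series.

Recall that a real algebraic integer greater than one is *Pisot* if its other conjugates lie in the open unit disk. It is *Salem* if they lie in the closed disk and at least one lies on the circle.

**Corollary 3.** *Assume (a)–(d), with $\mathcal Y=\mathbb Z$ and $h(y)=y$.*

1. *If the $\theta_j$ are rational, the stationary distribution is unique if and only if no nonzero root of $\Theta$ is an algebraic integer.*
2. *If $d=1$ and $|\theta|$ is not a Salem number, it is unique if and only if $|\theta|$ is not a Pisot number.*

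*Proof.* In the rational case $Q$ divides $\Theta$, so Theorem 2 applies. If a nonzero root of $\Theta$ is an algebraic integer, its minimal polynomial divides $\Theta$ and has constant term of modulus at least one. By (d) this polynomial has a root outside the unit circle, so it is resonant. The converse is immediate. When $d=1$, we have $Q\ne1$ exactly when $|\theta|$ is Pisot or Salem. □

Resonance depends on the roots jointly. Uniqueness holds for $\Theta(t)=t-\sqrt2$ and for $\Theta(t)=t+\sqrt2$, but fails for $\Theta(t)=t^2-2$.

For other links, non-uniqueness also requires the values of $h$ to be arithmetically related to a root.

**Theorem 4.** *Assume (a)–(d). Suppose that for every algebraic root $\alpha$ of $\Theta$ with $|\alpha|>1$, some ratio $[h(y)-h(0)]/[h(y')-h(0)]$ lies outside $\mathbb Q(\alpha)$. Then the stationary distribution is unique.*

**Corollary 5.** *The Poisson models of Proposition 1, of any order, have a unique stationary distribution whenever $S^n(z)\to0$ for all $z$ and $\Theta$ has no root on the unit circle.*

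*Proof.* It suffices that the values of $h$ span an infinite-dimensional space over $\mathbb Q$. For the logarithm this follows from unique factorization. If it failed for the modified identity link, the numbers $e^{ay}$ and $1-e^{ay}$, for large integers $y$, would lie in a subgroup of $\mathbb C^*$ of finite rank. But $u+v=1$ has only finitely many solutions in such a group (Beukers and Schlickewei, 1996). □

### 4.1 Proof of Theorems 2 and 4

By (d) we may subtract a constant from $h$ and translate the state, so that $h(0)=0$ and $Z_{n+1}=AZ_n+bh(Y_n)$. Write $\mathbb R^d=E^+\oplus E^-$ for the expanding and contracting subspaces of $A$, and $z=z^++z^-$. Let $\Gamma\subset E^+$ be the group generated by the vectors $A^kb^+h(y)$, for $k\in\mathbb Z$ and $y\in\mathcal Y$. We show in Appendix A.2 that $\Gamma$ is dense. In particular the $A^kb^+$ span $E^+$.

On $E^+$, the Jordan decomposition writes $A$ as a commuting product of a map with positive eigenvalues and a map $A_e$ whose powers have compact closure in $GL(E^+)$. Fix $N\ge1$ so that the closure $\mathcal K$ of the powers of $A_e^N$ is connected, hence a torus.

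Let $\pi$ be stationary for $P^N$. Consider the two-sided chain with $Z_{nN}\sim\pi$, and let $T$ be the shift by $N$ steps. Let $\mathcal T=\bigcap_n\sigma(Z_k,Y_k:k\le-n)$ be the remote past, and let $\nu$ be the conditional law of $Z_0$ given $\mathcal T$. Define a function of $v\in E^+$ by

$$
\Phi_m(z)(v)=P^{mN}(z+A^{-mN}v,\cdot).
$$

Probability measures carry the bounded Lipschitz metric $\varrho$, and functions of $v$ carry a metric of locally uniform convergence. We write $\nu*\delta_v$ for the translate of $\nu$ by $v$, and $H$ and $I$ for Shannon entropy and mutual information.

The first proposition describes the effect of a small displacement in the remote past.

**Proposition 6.** *$\Phi_m(Z_{-mN})$ converges in probability to a continuous, $\mathcal T$-measurable function $\Phi$ with $\Phi(0)=\nu$. Let $W$ be the largest subspace of $E^+$ consisting of periods of $\Phi$. Almost surely, $W\circ T=A^NW$, and for all $v\in W$ the measures $\nu*\delta_v$ and $\nu$ are equivalent and satisfy $\|\nu*\delta_v-\nu\|_{TV}\le C|v|$.*

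The second takes the place of irreducibility.

**Proposition 7.** *Let two such chains, with stationary distributions $\pi$ and $\pi'$, be coupled in a $T$-invariant way. If the $E^+$-marginals of $\nu$ and $\nu'$ are almost surely equivalent, then $\nu=\nu'$ almost surely.*

The last two show that the directions outside $W$ carry no entropy, and that this forces arithmetic structure.

**Proposition 8.** *If $\pi$ is ergodic for $P^N$, there is a nonrandom $A^N$-invariant subspace $W_0$ such that $W_0\subset W$ almost surely and*
$$H(Z_{nN}^+\bmod W_0\mid Z_0)=o(n).$$

**Proposition 9.** *Let $W_0$ be as in Proposition 8. Let $\mathbb V$ be a finite-dimensional real normed space or a finite extension of $\mathbb Q_p$, and let $\tau$ be a linear automorphism of $\mathbb V$ with $\|\tau^{-1}\|<1$. Let $\phi:\Gamma\to\mathbb V$ be additive, vanish on $\Gamma\cap W_0$, and satisfy $\phi\circ A^N=\tau\circ\phi$. Suppose either that $h(y)=y$, or that $\mathbb V=\mathbb C$ and $\tau$ is a complex scalar. Then $\phi$ extends to a continuous additive map on $E^+$.*

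These propositions are proven in Appendices A.2–A.7.

*Proof of Theorem 4.* Let $\pi$ be ergodic for $P^N$, and suppose that $W_0\ne E^+$. Each eigenvalue of $A^N$ on $E^+/W_0$ has the form $\alpha^N$, where $\alpha$ is a root of $\Theta^+$. For any such eigenvalue there is a nonzero real-linear map $\ell:E^+\to\mathbb C$ that vanishes on $W_0$ and satisfies $\ell\circ A^N=\alpha^N\ell$. Choose $k$ with $x=\ell(A^kb^+)\neq0$.

Put $\mathbb F=\mathbb Q(\alpha^N)$. Let $\sigma:\mathbb C\to\mathbb F$ be any $\mathbb F$-linear map, and let $\iota:\mathbb F\to\mathbb C$ be a field embedding for which $\tau=\iota(\alpha^N)$ has modulus greater than one. By Proposition 9, the restriction of $\iota\sigma\ell$ to $\Gamma$ extends to a real-linear map $\phi$. Hence $\phi\circ A^N=\tau\phi$, and

$$
\iota\sigma(xh(y))=h(y)\,\phi(A^kb^+)\qquad\text{for all }y. \tag{6}
$$

If $\alpha$ is transcendental, we can choose $\tau$ to be a transcendental number that is not an eigenvalue of $A^N$. Then $\phi=0$ for every $\sigma$, contradicting (6). So $\alpha$ is algebraic.

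By hypothesis, two of the numbers $xh(y)$ are then linearly independent over $\mathbb F$. Take $\iota$ to be the inclusion, and let $\sigma$ vanish at exactly one of the two. This again contradicts (6). Therefore $W=W_0=E^+$.

By Proposition 6, the $E^+$-marginal of $\nu$ is equivalent to all its translates, and so to Lebesgue measure. Apply Proposition 7 to independent chains with ergodic distributions $\pi$ and $\pi'$. The independent random measures $\nu$ and $\nu'$ coincide, so both are constant, and $\nu=\pi=\pi'$. Thus $P^N$, and hence $P$, has only one stationary distribution. □

*Proof of Theorem 2.* We first show that $Q(A)E^+\subset W_0$ when $\pi$ is ergodic for $P^N$.

As above, each eigenvalue $\alpha^N$ of $A^N$ on $E^+/W_0$ is algebraic. Suppose that one is not an algebraic integer. Then there is an embedding $\iota$ of $\mathbb F$ in a finite extension of some $\mathbb Q_p$ with $|\iota(\alpha^N)|>1$. Proposition 9 extends $\iota\sigma\ell$ from $\Gamma$ to a continuous additive map from a connected space to a totally disconnected one. That map is zero, which is impossible if $\sigma(x)\ne0$. So all these eigenvalues are algebraic integers.

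Let $x_k=A^kb^+\bmod W_0$, for $k\in\mathbb Z$. This sequence satisfies a linear recurrence with polynomial $R_0(t^N)$, where $R_0$ is a product of minimal polynomials of the eigenvalues. Let $R$ be its minimal recurrence polynomial over $\mathbb Q$. Since $R$ divides $R_0(t^N)$, it is monic with integer coefficients, and each of its irreducible factors has a root outside the unit circle.

Let $\Lambda$ be the rational span of the $x_k$, which is finite-dimensional. Let $\mathbb V$ be the expanding subspace of $A^N$ on $\Lambda\otimes_{\mathbb Q}\mathbb R$, with an adapted norm. Apply Proposition 9 to the spectral projection onto $\mathbb V$. It shows that the $\mathbb V$-component of $x_k\otimes1$ is a linear image of $A^kb^+$, and so satisfies the recurrence $\Theta^+$.

The complementary component satisfies the recurrence $R$ and grows at most polynomially as $k\to\infty$, so it satisfies the recurrence $R/R^+$. Extending scalars does not change a minimal recurrence polynomial. Hence $R$ divides $\Theta^+R/R^+$, which means that $R$ is resonant. Thus $R$ divides $Q$, and $Q(A)E^+\subset R(A)E^+\subset W_0$.

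The function $\Phi$ is an almost sure limit along a subsequence, so it agrees with the corresponding function for almost every ergodic component. Therefore $Q(A)E^+\subset W$ almost surely under every stationary distribution.

Next we prove injectivity. Since $b^+$ is cyclic and $Q^+$ divides $\Theta^+$, there is a linear map $\Pi$ from $E^+$ onto the expanding subspace of $M$ with $\Pi A^kb^+=M^ke^+$. Its kernel is $Q(A)E^+$. Solving the recursion forward in time gives $\Pi Z_n^+=\zeta_n^+$.

The variable $\chi_0=M^n\chi_{-n}$ is a function of $Z_{-n}$ and earlier observations, for every $n$. So it is $\mathcal T$-measurable. The vectors $e,Me,\dots,M^{D-1}e$ form a basis of $\mathbb Z^D$. By (a), conditionally on $\mathcal T$, the variable $\zeta_0$ therefore takes every value in the coset $\chi_0$ with positive probability.

It follows that the $E^+$-marginal of $\nu$ is carried by countably many fibers of $\Pi$, that it charges each of them, and that these fibers are determined by $\chi_0$. On each fiber it is equivalent to Lebesgue measure, by Proposition 6. So its measure class is a function of $\chi_0$.

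If two stationary distributions give the same law to $\chi_0$, they give the same law to $(\chi_n)_{n\in\mathbb Z}$. Couple the two chains so that they share this sequence and are conditionally independent given it. Proposition 7 gives $\nu=\nu'$, and taking expectations gives $\pi=\pi'$.

For surjectivity, fix an $M$-invariant law on the torus. Run $Z_n$ together with $\zeta^-_{n+1}=M\zeta_n^-+Y_ne^-$, from bounded initial values for which $\Pi Z_0^++\zeta_0^-\bmod\mathbb Z^D$ has this law. The law is then the same at all later times. The joint chain is weak Feller with bounded first moments, so a Cesàro limit point is stationary and has the same law on the torus. In its two-sided version, $\Pi Z_0^++\zeta_0^-$ is given by (5). □

## 5 Time Averages and the Perturbed Model

Following Woodard et al. (2011), form the perturbed model by adding independent $N(0,\sigma^2)$ variables to the recursion in (1).

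**Corollary 10.** *Suppose that Theorem 2 or Theorem 4 gives a unique stationary distribution $\pi$. Then the stationary process is mixing. From every initial state, and for every $j\ge0$ and bounded continuous $f$,*
$$
\frac1n\sum_{k<n}f(Z_k,Y_{k:k+j})\to E_\pi f(Z_0,Y_{0:j})\quad\text{almost surely}.
$$
*The perturbed model has stationary distributions, and these converge weakly to $\pi$ as $\sigma\to0$.*

*Proof.* In both cases $W=E^+$, so $\nu=\pi$ as in the proof of Theorem 4. By the Markov property $\mathcal T$ is trivial, which implies mixing.

For the averages we follow Breiman (1960). By (3), $P\sqrt V\le\sqrt{V/2}+C$, and the martingale differences $\sqrt V(Z_{k+1})-P\sqrt V(Z_k)$ are bounded in $L^2$. So the averages of $\sqrt V(Z_k)$ are almost surely bounded, and the empirical measures are tight. By the martingale strong law and the Feller property, their limit points are stationary, hence equal to $\pi$. The function $\bar f(z)=E_zf(z,Y_{0:j})$ is continuous, and $f(Z_k,Y_{k:k+j})-\bar f(Z_k)$ splits into $j+1$ bounded martingale difference sequences. This gives the limit.

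Since $\log V$ is Lipschitz, (b) gives $P_\sigma V\le V/2+C$ for the perturbed kernels, uniformly in $\sigma\le1$. Their stationary distributions therefore exist and are tight. For bounded continuous $f$ we have $P_\sigma f\to Pf$ locally uniformly, so every limit point is stationary for $P$. □

Under the hypotheses of the corollary, the limits $\sigma\to0$ and $n\to\infty$ can thus be interchanged for expected time averages. Section 3 shows that drift conditions alone do not ensure this. Two cases remain open: roots of $\Theta$ on the unit circle and, for the identity link, roots of $Q$ on the unit circle.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

The map $S$ is Lipschitz and positively homogeneous. By compactness of the unit sphere, every orbit halves its norm within a bounded number of steps. Hence $|S^{k_0}z|\le|z|/2$ for some $k_0$ and all $z$. The Lipschitz function $G(z)=\sum_{k<k_0}|S^kz|$ satisfies $G(z)\ge|z|$ and $G(Sz)\le G(z)-|z|/2$.

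Take $V=e^{rG}$ with $r>0$, and write $Z_1=S(z)+b\Delta+\kappa e_1$. By Cauchy–Schwarz, the ratio in (b) is at most

$$
C_r\,e^{-r|z|/2}\,\big[E_z(1+|Y_0|)^4\big]^{1/2}\big[E_ze^{Cr|\Delta|}\big]^{1/2}.
$$

For the log link, $e^\Delta$ is comparable to $(1+Y_0)/(1+\mu)$. Each positive or negative moment of this ratio is bounded uniformly in the Poisson mean $\mu$. Also $E_z(1+Y_0)^4\le Ce^{4|z|}$, so $r=5$ suffices.

For the modified identity link, $|\Delta|\le|Y_0-\mu|+C$ and $\mu\le|z|+C$. Since $Ee^{s|Y_0-\mu|}\le2e^{s^2\mu}$ for $0\le s\le1$, any small $r$ suffices. Small $r$ also suffices in the third case.

The total variation distance between Poisson laws is at most the difference of their means, which gives (c). Condition (a) is immediate. □

### A.2 Preliminary Estimates

From any initial state $z$ the chain is tight, and

$$
z^+=A^{-n}Z_n^+-\sum_{k<n}A^{-k-1}b^+h(Y_k).
$$

So sums of the kind on the right are dense in $E^+$, and so is $\Gamma$. The convex cone generated by the vectors $A^{-k}b^+h(y)$, $k\ge1$, is dense. It therefore equals $E^+$ and is generated by finitely many of them. By (a), every number in the convex cone generated by $h(\mathcal Y)$ is within a bounded distance of $h(\mathcal Y)$. We obtain a *return property*: every state can be moved to $\{|z^+|\le C\}$ by some word of observations of a fixed length. That length may be taken to be a multiple of $N$.

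From now on we count time in blocks of $N$ steps, keeping the symbols $Z_n$, $Y_n$ and $P$. Thus $Y_n\in\mathcal Y^N$, the bounds (3) remain valid, and

$$
Z_{n+1}=BZ_n+\xi(Y_n),\qquad B=A^N,\qquad \xi(y)=\sum_{i<N}A^{N-1-i}b\,h(y_i).
$$

More generally, a word $w$ of $n$ blocks moves $z$ to a point $B^nz+\xi(w)$. Let $\mathcal F_n=\sigma(Z_k,Y_{k-1}:k\le n)$. Choose a Euclidean norm that on $E^+$ is $\mathcal K$-invariant and satisfies $\lambda|v|\le|Bv|\le L|v|$, with $\lambda>1$.

*Coupling.* By (c) and successive maximal couplings, chains started at $z$ and $z+t$ can be made to share their first $n$ observations, except with probability at most $C\sum_{k<n}P^kV(z)|B^kt|$. For $v\in E^+$ and $0\le j\le m$ this gives

$$
\big\|P^{m-j}(z+B^{-m}v,\cdot)-P^{m-j}(z,\cdot)*\delta_{B^{-j}v}\big\|_{TV}\le C|v|\big(\lambda^{-j}+\epsilon_mV(z)\big), \tag{7}
$$

where $\epsilon_m=\sum_{k<m}2^{-k}\lambda^{k-m}\to0$. Let $\mathbb P_z$ be the law of $(Y_n)_{n\ge0}$ started from $z$. For $s\in E^-$ and all $m$, the same coupling gives

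$$
\|\mathbb P_z-\mathbb P_{z+s}\|_{TV}+\varrho\big(P^m(z,\cdot),P^m(z+s,\cdot)\big)\le CV(z)|s|. \tag{8}
$$

In fact $\mathbb P_z$ and $\mathbb P_{z+s}$ are equivalent. By (a), a $\mathbb P_z$-null set remains null after conditioning on any first $n$ observations. Applying (8) at time $n$ bounds its $\mathbb P_{z+s}$-probability by $CP^nV(z+s)|B^ns|$, which tends to zero.

*Excursions.* Let $\omega(w)$ be the product of $\frac14(1+|y|)^{-2}$ over the individual observations $y$ in a word $w$. The sum of $\omega(w)$ over all finite words is finite. Iterating (b) shows that $E_z[V(Z_1)/\omega(Y_0)]/V(z)$ is bounded and tends to zero as $|z|\to\infty$.

For large $R$, therefore, $V(Z_n)/\omega(Y_{0:n-1})$ is a supermartingale while $|Z_n|>R$. Call the word observed before the first time $n\ge1$ with $|Z_n|\le R$ the *return word*. Optional stopping gives

$$
E_z[1/\omega(\text{return word})]\le CV(z),\qquad \sup_{|z|\le R}\mathbb P_z(\text{return word}=w)\le C_R\,\omega(w). \tag{9}
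$$

### A.3 Proof of Propositions 6 and 7

Fix $v$ and a bounded Lipschitz function $f$, and let $f_m$ be the integral of $f$ under $\Phi_m(Z_{-m})(v)$. By (7),

$$
E\big|f_m-E[f_j\mid\mathcal F_{-m}]\big|\le C(\lambda^{-j}+\epsilon_m).
$$

As $m\to\infty$, $E[f_j\mid\mathcal F_{-m}]$ converges in $L^1$ to $E[f_j\mid\mathcal T]$. So $(f_m)$ is Cauchy in $L^1$, with a $\mathcal T$-measurable limit.

On a compact set of $v$, (7) shows that $\Phi_m(z)$ has Lipschitz constant at most $CV(z)$. By (3), its values give $V$ an integral of at most $CV(z)$. Since $V(Z_{-m})$ is tight, we obtain convergence in probability to a continuous $\Phi$. Reverse martingale convergence gives $\Phi(0)=\nu$.

We have $\Phi_{m+1}(z)(Bv)=\Phi_m(z)(v)P$, so the Feller property gives $(\Phi\circ T)(Bv)=\Phi(v)P$. Thus $BW\subset W\circ T$. The two dimensions have the same law, so equality holds.

Taking $j=0$ in (7) and passing to the limit gives $\|\Phi(v)-\nu*\delta_v\|_{TV}\le C|v|$ for all $v$. For $v\in W$ this is the asserted bound.

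Now let $v\in W$ and $\nu_k=\nu\circ T^{-k}$, so that $\nu_kP^k=\nu$. By (a), the measure $(\nu_k*\delta_{B^{-k}v})P^k$ is equivalent to $\nu*\delta_v$. It lies within $C|B^{-k}v|$ of $\nu$ in total variation, because $B^{-k}v\in W\circ T^{-k}$. Hence $\nu\ll\nu*\delta_v$. Replacing $v$ by $-v$ completes the proof of Proposition 6.

For Proposition 7, condition on the two coupled chains and draw new states $z\sim\nu_{2m}$ and $z'\sim\nu'_{2m}$, with their $E^+$-components maximally coupled. Then draw observations from a maximal coupling of $\mathbb P_z$ and $\mathbb P_{z'}$. Let $q_m$ be the conditional probability that $z^+=z'^+$ and all observations agree. The equivalence following (8) shows that $q_m>0$. By $T$-invariance, the law of $q_m$ does not depend on $m$.

Let $x$ and $x'$ be the new states after $m$ steps. Proposition 6 shows that $\varrho(P^m(x,\cdot),\nu)$ and $\varrho(P^m(x',\cdot),\nu')$ tend to zero in probability. When the coupling succeeds, $x'-x=B^m(z'-z)$ lies in $E^-$ and tends to zero in probability. By (8), $E[q_m\,\varrho(\nu,\nu')]\to0$. Since $q_m$ has a fixed law on $(0,1]$, we conclude that $\nu=\nu'$. □

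### A.4 Information Across Scales

Consider a real vector space of dimension at most $d$, with Euclidean norms $\|\cdot\|_m$, $m\in\mathbb Z$, that satisfy

$$
\lambda\|x\|_m\le\|x\|_{m+1}\le L\|x\|_m .
$$

Let $\mathcal G$ be a σ-field, and let $F$ be a random vector that takes boundedly many values given $\mathcal G$. The space and the norms may be $\mathcal G$-measurable. Given $\mathcal G$, let $\eta_m$ be independent standard Gaussian noise for $\|\cdot\|_m$. Put

$$
I_m=I(F;F+\eta_m\mid\mathcal G),\qquad \beta_m=I_{m+1}-I_m .
$$

For $j<m$ we can realize $\eta_j$ as $\eta_m$ plus independent noise. Then $I_m-I_j=I(F;F+\eta_m\mid F+\eta_j,\mathcal G)$. This difference is nonnegative, and by the chain rule it can only decrease when $\mathcal G$ is enlarged independently of the noise. Also $I_m\to H(F\mid\mathcal G)$ as $m\to\infty$.

Let $O$ be any further observation, and let $F'$ be a conditionally independent copy of $F$ given $\mathcal G$ and $O$. The chain rule and convexity of relative entropy give

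$$
I_m\le I(F;O\mid\mathcal G)+\tfrac12E\|F-F'\|_m^2 . \tag{10}
$$

The next lemma is a variant, suited to several expansion rates, of Lemma 3.2 of OpenAI (2026) and of the use of Theorem 1.3 in Kittle and Kogler (2026).

**Lemma 11.** *(i) Suppose that $\beta_m\ge\epsilon$, where $0<\epsilon\le1/2$, and take $O=F+\eta_m$. Then*
$$\Pr\big(\epsilon^C\le\|F-F'\|_m\le\epsilon^{-C}\big)\ge\epsilon^C,$$
*where $C$ depends only on $d$ and $L$.*

*(ii) Suppose that the space and norms are nonrandom, and that $F$ is always a subset sum of $n$ fixed vectors. If $\sum_{m\ge m_0}\beta_m\ge an$ with $a>0$, then $\beta_m\ge c$ for some $m\ge m_0$, where $c$ depends only on $a,d,\lambda,L$.*

*Proof.* (i) Inequality (10), applied at level $m+1$, gives $E\|F-F'\|_m^2\ge2\epsilon/L^2$. Both $O-F$ and $O-F'$ are standard Gaussian, so $E\|F-F'\|_m^4\le C$. For a large enough exponent, the values below $\epsilon^C$ and above $\epsilon^{-C}$ contribute at most $\epsilon/L^2$ to the second moment. The claim follows after increasing $C$.

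(ii) Fix $\epsilon\le1/2$ and take $J=\lceil\epsilon^{-C}\rceil$ independent copies $(F_i,\mathcal G_i)$. Define $\hat I_m$ and $\hat\beta_m$ using $\hat F=\sum_iF_i$ and the σ-field generated by all the $\mathcal G_i$. The sum takes at most $(J+1)^n$ values, so $\sum_m\hat\beta_m\le n\log(J+1)$.

Suppose that $\beta_m\ge\epsilon$, and construct the $F_i'$ independently as in (i). With probability at least $1/2$, some pair has its distance in $[\epsilon^C,\epsilon^{-C}]$. Reveal all the unordered pairs $\{F_i,F_i'\}$, and reveal every $F_i$ except the one in the first such pair. By exchangeability, $\hat F$ is then uniform on two points at that distance.

For a suitable $k\le C\log(1/\epsilon)$, those points are far apart in $\|\cdot\|_{m+k}$ and close in $\|\cdot\|_{m-k}$. The corresponding informations are near $\log2$ and $0$, and differ by at least $1/2$. Since revealing more can only decrease the difference, $\hat I_{m+k}-\hat I_{m-k}\ge1/4$. Summing over such $m$ gives

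$$
\#\{m:\beta_m\ge\epsilon\}\le8kn\log(J+1)\le Cn\log^2(1/\epsilon).
$$

Applying this at $\epsilon/2,\epsilon/4,\dots$ shows that the increments smaller than $\epsilon$ sum to at most $Cn\epsilon\log^2(1/\epsilon)$. For small $\epsilon$ this is less than $an$. □

### A.5 Proof of Proposition 8

*Step 1: the law of $W$.* On $E^+$ write $B=B_eB_1$, where $B_e=A_e^N$ and $B_1$ has positive eigenvalues. The images of any subspace under powers of $B_1$ converge to a $B_1$-invariant subspace, as the Jordan form on an exterior power shows.

By Poincaré recurrence, almost surely $B^{n_i}W\to W$ along some sequence, and we may assume that $B_e^{n_i}$ converges in $\mathcal K$. Since $\mathcal K$ commutes with $B_1$, it follows that $B_1W=W$. So the law of $W$ is $\mathcal K$-invariant. By ergodicity it is the law of $kW_1$, for a fixed subspace $W_1$ and $k$ uniform on $\mathcal K$.

Put $W_0=\bigcap_{k\in\mathcal K}kW_1$. This subspace is $B$-invariant and is contained in $W$. For $x\in E^+$ and $\epsilon>0$ we claim that

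$$
\Pr\big(\operatorname{dist}(x,W)<\epsilon\operatorname{dist}(x,W_0)\big)\le C\epsilon^c. \tag{11}
$$

The function $k\mapsto\operatorname{dist}(x,kW_1)^2$ is a trigonometric polynomial of bounded degree. Its supremum is comparable to $\operatorname{dist}(x,W_0)^2$, by equivalence of norms on $E^+/W_0$. A trigonometric polynomial of bounded degree with largest coefficient of modulus one is smaller than $\epsilon$ in modulus on a set of measure at most $C\epsilon^c$. This follows by factoring in one variable and by induction in several, and it proves (11).

Suppose now that the proposition fails. Then $H(Z_0^+\bmod W_0\mid\mathcal F_{-n})\ge an$ for some $a>0$ and infinitely many $n$.

*Step 2: information at fine scales.* Since $H(Y_0)<\infty$, there is a finite set $\mathcal A$ such that the censored observation, which reports $Y_0$ only when $Y_0\notin\mathcal A$, has entropy at most $a/4$.

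Fix $0<\epsilon<1$. Let $\mathcal G$ be generated by $\mathcal F_{-n}$, the censored observations at times $-n,\dots,-1$, and the cell containing $Z_0$ in a grid with cells of diameter $\epsilon$. The cell has finite entropy. Put

$$
F=\sum_{k<n}B^k\xi(Y_{-k-1})^+\,\mathbf 1_{\{Y_{-k-1}\in\mathcal A\}}.
$$

Then $Z_0^+-F$ is $\mathcal G$-measurable, and $H(F\bmod W_0\mid\mathcal G)\ge an/2$ for arbitrarily large $n$. The constants below do not depend on $n$ or $\epsilon$.

On $E^+/W_0$ use the norms $\|x\|_m=\operatorname{dist}(B^mx,W_0)$, and define $I_m$ as in Appendix A.4. Given $\mathcal G$, the range of $F$ has bounded diameter. The Gaussian maximum entropy bound therefore gives $I_m\le C(1+m)$ for $m\ge0$. Choose $l=\lfloor cn\rfloor\le n$ so that $I_{2l}\le an/4$.

Let $j$ be independent and uniform on $\{0,\dots,l-1\}$. Apply Lemma 11(ii) to $B^jF$, conditionally on $\mathcal G$ and $j$. This vector is a subset sum of $2n|\mathcal A|$ fixed vectors. Its information increments are $(I_{m+l}-I_m)/l$, and their sum over $m\ge l$ is at least $an/4$. So there is a nonrandom $m_1\ge l$ such that

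$$
I_{m_2}-I_{m_1}\ge cn,\qquad m_2=m_1+l .
$$

*Step 3: passing from $W_0$ to $W$.* On $E^+/W$ use the $\mathcal G$-measurable norms $\|x\|^*_m=\operatorname{dist}(B^mx,B^mW)$, with informations $I_m^*$. These are quotient norms of the previous ones, so $I_m^*\le I_m$.

The differences $\delta$ of possible values of $F$ lie in a fixed set of at most $(|\mathcal A|+1)^{2n}$ vectors, and $B^{m_2}W$ has the law of $W$. By (11), there is an integer constant $K$ such that, with probability at least $1-e^{-n}$,

$$
\|\delta\|_{m_2}\le\lambda^{Kn}\|\delta\|^*_{m_2}\le\|\delta\|^*_{m_2+Kn}\quad\text{for all these }\delta .
$$

On this $\mathcal G$-measurable event apply (10), with $O$ the noisy observation defining $I^*_{m_2+Kn}$. The last term of (10) is bounded, as in the proof of Lemma 11(i). Off the event the conditional information is at most $Cn$. Hence $I_{m_2}\le I^*_{m_2+Kn}+C$, and so

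$$
I^*_{m_2+Kn}-I^*_{m_1}\ge cn-C .
$$

The left side is a sum of at most $(K+1)n$ increments, so one of them is at least a constant.

Apply Lemma 11(i) at that level, resampling $Z_0$ along with $F$. We conclude that there is $c_0>0$ with the following property. For every $\epsilon$ and for arbitrarily large nonrandom $m$, there is a state $Z'$, with conditional law $\nu$ given $\mathcal T$, such that

$$
|Z'-Z_0|\le\epsilon,\qquad \Pr\big(c_0\le\|(Z'-Z_0)^+\|_m^*\le1/c_0\big)\ge c_0 . \tag{12}
$$

*Step 4: new periods.* Fix $j\ge0$ and put $k=m-j$. On the event in (12), write

$$
Z'-Z_0=B^{-k}v+u+s,\qquad v\in E^+,\quad v\perp B^kW,\quad u\in W,\quad s\in E^-.
$$

Then $c_0L^{-j}\le|v|\le\lambda^{-j}/c_0$, and $|u|+|s|\le C\epsilon$ once $m$ is large. Off the event put $u=0$.

Given everything so far, draw $U$ uniformly from the ball of radius $\sqrt\epsilon$ in $W$. Set $x=Z_0+U$ and $x'=Z'+U-u$. Shifting $U$ by $u$ changes its law by at most $C\sqrt\epsilon$ in total variation. By Proposition 6, the conditional laws of both $x$ and $x'$ given $\mathcal T$ are therefore within $C\sqrt\epsilon$ of $\nu$.

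Let $\epsilon\to0$ and $m\to\infty$. It follows that the distances of $\Phi_k(x)$ and $\Phi_k(x')$ from $\Phi\circ T^k$ tend to zero in probability. On the event in (12),

$$
\Phi_k(x'-s)=\Phi_k(x)(\cdot+v),
$$

and (8) shows that the distance between $\Phi_k(x'-s)$ and $\Phi_k(x')$ tends to zero in probability. So on this event the distance between $\Phi\circ T^k$ and its translate by $v$ tends to zero in probability.

The pair $(\Phi\circ T^k,B^kW)$ has the law of $(\Phi,W)$, and $v$ lies in a fixed compact annulus. Hence, with probability at least $c_0$, the function $\Phi$ has an exact period in $W^\perp$ with length in $(0,\lambda^{-j}/c_0]$.

These events decrease with $j$. So with probability at least $c_0$, the periods in $W^\perp$ form a closed group that is not discrete. Such a group contains a line, which contradicts the maximality of $W$. □

### A.6 Proof of Proposition 9

Define

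$$
U_n=\sum_{k<n}\tau^{-k-1}\phi(\xi(Y_k)^+)=\tau^{-n}\phi\big((Z_n-B^nZ_0)^+\big).
$$

Proposition 8 gives $H_n:=H(U_n\mid Z_0)=o(n)$. Under $\pi$, the sequence $U_n$ converges in probability to a limit $U$. If $h(y)=y$, this is clear from $|\phi(\xi(y)^+)|\le C(1+|y|)$. The complex case is proven in Appendix A.7.

*Step 1: $U$ is a function of the initial state.* By stationarity,

$$
I(Y_{0:k-1};U_n\mid Z_0)=H_n-H_{n-k}.
$$

The right side has lower limit zero as $n\to\infty$. Mutual information is lower semicontinuous, so $U$ is conditionally independent of $Y_{0:k-1}$ given $Z_0$, for every $k$. As $U$ is a function of the observations, $U=u(Z_0)$ for a measurable function $u$.

By (a), the preimage of a $\pi$-null set under each map $z\mapsto Bz+\xi(y)$ is null. So there is a set $\mathcal D$ of full measure, preserved by all these maps, on which

$$
u(Bz+\xi(y))=\tau u(z)-\phi(\xi(y)^+)\qquad\text{for all }y. \tag{13}
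$$

*Step 2: an escape estimate.* For each large $R$ there is a constant $K_R$ with the following property. If $|z|\le R$ and $x\in\mathbb V$ has $|x|>K_R$, then with $\mathbb P_z$-probability at least $1/2$, $|\tau^n(x-U_n)|\to\infty$ along the times when $|Z_n|\le R$.

To see this, let $x_0=x,x_1,\dots$ be the values of $\tau^n(x-U_n)$ at those times. For a word $w$ of length $|w|$, put $r(w)=\tau^{-|w|}\phi(\xi(w)^+)$. Then $x_{i+1}=\tau^{|w|}(x_i-r(w))$, where $w$ is the next return word.

Write $\|\tau^{-1}\|=\gamma^{-2}$, so that $\gamma>1$. We have $|x_{i+1}|\ge\gamma|x_i|$ unless

$$
(1-1/\gamma)|x_i|\le|r(w)|\le2|x_i|.
$$

Until this first occurs the $|x_i|$ grow geometrically, so each word can satisfy it for only boundedly many $i$. By (9), the probability that it ever occurs is at most $C_R$ times the sum of $\omega(w)$ over the words with $|r(w)|\ge(1-1/\gamma)|x|$. That sum tends to zero as $|x|\to\infty$.

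*Step 3: boundedness.* From $z\in\mathcal D$ we have $u(Z_n)=\tau^n(u(z)-U_n)$. By Poincaré recurrence and Step 2, $|u(z)|\le K_R$ for almost every $z$ with $|z|\le R$. Shrink $\mathcal D$, preserving its invariance, so that this holds throughout $\mathcal D$ for all large integers $R$.

The bound also holds when $z\in\mathcal D$ and only $|z^+|\le R$. Indeed, run the chain from $z^+$. Then $Z_n+B^nz^-\in\mathcal D$, and

$$
\tau^n(u(z)-U_n)=u(Z_n+B^nz^-).
$$

The right side is bounded by $K_{R+1}$ at all late times with $|Z_n|\le R$. Step 2 gives $|u(z)|\le K_R$.

Now take words $w,w'$ of equal length, and let $\delta=(\xi(w)-\xi(w'))^+$. Apply both words to one point of $\mathcal D$. Then apply to both results the word that the return property provides for the first. The final $E^+$-components are bounded by $C(1+|\delta|)$. By (13), the final values of $u$ differ by a fixed power of $\tau$ applied to $\phi(\delta)$. Hence, uniformly in the words,

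$$
|\delta|\le R\quad\Longrightarrow\quad|\phi(\delta)|\le C_R. \tag{14}
$$

*Step 4: continuity.* Since $h$ has bounded increments, (14) gives $|\phi(\xi(y)^+)|\le C(1+|y|)$. By (3), $U_n$ therefore converges from every initial state, and

$$
E_z|U-U_n|\le C\|\tau^{-1}\|^nV(z).
$$

With (c), this shows that the law of $U$ is weakly continuous in $z$.

Run two independent chains from states with the same $E^+$-component. The differences $(Z_n-Z_n')^+$ are tight. By (14), so are the variables $\tau^n(U_n-U_n')$, and hence $U=U'$ almost surely. Thus $U$ is almost surely a constant $\bar u(z^+)$, where $\bar u:E^+\to\mathbb V$ is continuous and satisfies

$$
\bar u(Bv+\xi(y)^+)=\tau\bar u(v)-\phi(\xi(y)^+)\qquad\text{for all }v\text{ and }y .
$$

Taking $y=0$ gives $\bar u\circ B=\tau\circ\bar u$, and so $\bar u(0)=0$. It follows that $\bar u(v+\delta)=\bar u(v)-\phi(\delta)$ for $\delta=B^k\xi(y)^+$ with $k\in\mathbb Z$, and hence for all $\delta\in\Gamma$. Since $\Gamma$ is dense, $-\bar u$ is additive and extends $\phi$. □

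### A.7 Convergence of $U_n$ in the Complex Case

Here $\phi(\xi(y)^+)$ might grow arbitrarily fast in $y$. We show that rare large terms would create entropy. We use entropy averaged over shifted grids, as in Varjú (2019).

**Lemma 12.** *Let $J$ and $J'$ be $\mathbb Z^2$-valued variables of finite entropy. Suppose that $\Pr(J'-J=k\mid J)\le a_k$ for $k\ne0$, where $\sum_{k\ne0} a_k\le1/2$. Let $\mathcal H_j$ be the entropy of the cell containing $J'$ in a square grid of mesh $2^j$, averaged over shifts of the grid. Put $j(k)=\lfloor\log_2|k|_\infty\rfloor$. Then*
$$
H(J')-H(J)\ge\Pr(J'\ne J)-16\sum_{k\ne0}a_k\big(\mathcal H_{j(k)}-\mathcal H_{j(k)+2}\big).
$$

*Proof.* Let $p$ and $q$ be the laws of $J$ and $J'$, so that $p\le2q$. Gibbs' inequality gives $H(J')-H(J)\ge E\log[q(J)/q(J')]$. On $\{J'\neq J\}$ use $\log(s/t)\ge\log4-2\log(1+t/s)$. This yields

$$
H(J')-H(J)\ge\Pr(J'\ne J)-4\sum_{k\ne0}a_k\sum_xq(x)\log\Big(1+\frac{q(x+k)}{q(x)}\Big).
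$$

Fix $k$ and take randomly shifted nested grids of meshes $2^{j(k)}$ and $2^{j(k)+2}$. The points $x$ and $x+k$ always lie in different fine cells. They lie in the same coarse cell with probability at least $1/4$.

The function $s\log(1+t/s)$ is superadditive and increasing in both variables. Consider a fine cell $G$ inside a coarse cell $\hat G$. The terms of the inner sum with $x\in G$ and $x+k\in\hat G$ therefore total at most $q(G)\log[q(\hat G)/q(G)]$. Summing over cells and averaging over shifts bounds the whole inner sum by $4(\mathcal H_{j(k)}-\mathcal H_{j(k)+2})$. □

Fix a large $R$. If $|Z_n|\le R$, let $r_n=r(w)$, where $w$ is the return word starting at time $n$. Otherwise let $r_n=0$. The sequence $(r_n)$ is stationary. With $t_n=\min\{k\ge n:|Z_k|\le R\}$, put

$$
S_n=\sum_{k<n}\tau^{n-k}r_k=\tau^n(U_{t_n}-U_{t_0}),\qquad\text{so that}\qquad S_{n+1}=\tau(S_n+r_n).
$$

By (9) and Gibbs' inequality, the word observed between times $n$ and $t_n$ has finite entropy, which does not depend on $n$. Hence $H(S_n\mid Z_0)\le H_n+C=o(n)$.

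Let $\vartheta=2^{u_1}e^{2\pi iu_2}$ and $\upsilon=u_3+iu_4$, where the $u_j$ are independent and uniform on $(0,1)$. For a complex variable $X$ and $s>0$, let $f(X,s)$ be the entropy of the unit grid cell containing $\vartheta X/s+\upsilon$, given $(Z_0,\vartheta,\upsilon)$. Then

$$
0\le f(X,s)\le H(X\mid Z_0),\qquad f(\tau X,s)=f(X,s/|\tau|).
$$

Doubling the mesh of a randomly shifted grid cannot increase the entropy. After the average over $u_1$, this makes $f(X,s)$ nonincreasing in $s$.

Fix a large $K$. Put $r_n'=r_n\mathbf 1_{\{|r_n|>K\}}$ and $f_n(s)=f(S_n+r_n',s)$. For $s\ge2K$, the cells of $S_n+r_n$ and $S_n+r'_n$ are equal or adjacent, and they differ with probability at most $C_K/s$. Therefore

$$
f(S_{n+1},s)\ge f_n(s/|\tau|)-C_Ks^{-1/2}\qquad\text{for }s\ge2K|\tau|. \tag{15}
$$

Apply Lemma 12 to the cells of $S_n$ and $S_n+r_n'$, conditionally on $(Z_0,\vartheta,\upsilon)$. On $\{|Z_n|\le R\}$ the variable $S_n$ is $\mathcal F_n$-measurable, so (9) bounds the conditional probability of each return word $w$ by $C\omega(w)$. For large $K$ the hypothesis of the lemma holds.

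A given word produces at most four cell displacements $k$. For the nonzero ones, $|k|_\infty$ is within a factor $3$ of $\max\{1,|r(w)|/s\}$. So $j(k)$ lies in a range of five consecutive nonnegative integers that depends only on $w$ and $s$. Averaging the lemma gives numbers $s_w\ge s$, not depending on $n$, such that

$$
f_n(s)\ge f(S_n,s)+\Pr(|r_0|>2s)-C\sum_{w:|r(w)|>K}\omega(w)\,[f_n(s_w)-f_n(64s_w)] \tag{16}
$$

for $s\ge2K|\tau|$. The constant here does not depend on $K$.

Put

$$
D_n(s)=\frac1n\sum_{k<n}[f_k(s/|\tau|)-f_k(s)].
$$

For each $n$ this is a bounded nonnegative function of $s$. The time average of each bracket in (16) is at most a constant, depending only on $\tau$, times $\sup_{s'\ge s}D_n(s')$.

Average (16) over time and use (15). Since $\sum_w\omega(w)<\infty$, we can fix $K$ so large that

$$
D_n(s)+\Pr(|r_0|>2s)\le\frac{H(S_n\mid Z_0)}n+C_Ks^{-1/2}+\frac12\sup_{s'\ge s}D_n(s')
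$$

for all $s\ge2K|\tau|$. Taking suprema shows that the last term is at most the sum of the other two terms on the right. Letting $n\to\infty$ gives

$$
\Pr(|r_0|>2s)\le2C_Ks^{-1/2}.
$$

By the Borel–Cantelli lemma, $\sum_k\tau^{-k}r_k$ converges almost surely, and so does $U_{t_n}$. Finally, $\tau^n(U_{t_n}-U_n)$ is a stationary sequence, so $U_n$ converges in probability. □
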